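# Smoothed Restricted Robinson Regularity and Optimality at Global Minimizers of Cardinality-Constrained Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimality theory of cardinality-constrained cone programming rests on the restricted Robinson constraint qualification. We bound the margin with which it holds at the global minimizer after a small Gaussian perturbation. The data have Lipschitz derivatives on a box, and the cone is closed and convex with nonempty interior. The bounds depend on the dimensions, the size and smoothness of the data, the thinness of the cone, the inverse noise level and the inverse failure probability. When the linear cost and the right-hand side are perturbed, the optimal support is isolated and second-order growth holds, with polynomial constants. The qualification has an inverse polynomial margin for concave constraint maps, and its strict tangent form has a polynomial modulus if the objective is also convex. When the constraint Jacobian is perturbed as well, an inverse quasi-polynomial margin holds without any convexity. Examples show that the margin can be exponentially small at local minimizers, for equality constraints, and for nonconcave constraints with unperturbed Jacobian.

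**Keywords** Cardinality constraint · Cone programming · Constraint qualification · Smoothed analysis · Condition number

**Mathematics Subject Classification** 90C26 · 90C31 · 90C46

## 1 Introduction

In cardinality-constrained cone programming (CCCP), a smooth function of $n$ variables is minimized under a conic constraint, and at most $s$ variables may be nonzero. Pan, Luo and Xiu [1] built the optimality theory of this model on the restricted Robinson constraint qualification (RRCQ) and its strict form (RSRCQ). Both require the conic system to stay regular when only the nonzero variables may move. For equalities and inequalities, the RRCQ is the CC-MFCQ of [2]. Stronger conditions of the same kind underlie the Newton methods in [3,4].

These hypotheses concern an unknown solution, and they are numerically useful only if they hold with a reasonable margin. There is cause for doubt. Among the $\binom ns$ supports, some can remain exponentially close to degenerate after a random perturbation. Optimization might select precisely those, since it tends to exhaust the constraints.

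Existing results do not decide the matter. Lämmel and Shikhman [5] proved that, for equality and inequality constraints, all local minimizers of a generic cardinality-constrained problem are nondegenerate. Like the genericity theorems in [6,7], this gives no constants. Quantitative Sard theorems [8] require high smoothness and have constants exponential in the dimension. Polynomial probabilistic bounds on condition numbers are known for convex problems, in the smoothed model for linear programs [9] and on average for conic systems [10]. Applying such a bound to every support loses a factor $\binom ns$. Beier and Vöcking [11] and Röglin and Vöcking [12] avoid this loss for integer programs, using the fact that distinct solutions are a unit distance apart. Vectors with different supports, however, can be arbitrarily close. Recent work on structured quadratic problems with indicators assumes a margin [13] or constructs convexifications that are exact with high probability [14].

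We show that the global minimizer escapes the loss. Assume Lipschitz derivatives on a box and a cone with nonempty interior, quantified as in Assumption 2.1. After a Gaussian perturbation of the linear cost and the right-hand side, with high probability the problem is infeasible or the following hold.

1. The global minimizer has exactly $s$ nonzero entries, all of at least inverse polynomial size. It has a polynomially bounded multiplier and satisfies global second-order growth with a polynomial constant (Theorem 3.1).
2. For concave constraint maps, the RRCQ has an inverse polynomial margin. If the objective is also convex, the tangent form of the RSRCQ has a polynomial modulus (Theorem 4.1).
3. If the constraint Jacobian is also perturbed, then the RRCQ has margin $\mathrm{poly}^{-\log(2s)}$ and the multiplier is unique, with no convexity assumption (Theorem 4.2).

To our knowledge, these are the first such bounds for general CCCP. The third is a quantitative Sard theorem at global minimizers that needs only Lipschitz derivatives.

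Section 2 fixes the model. Section 3 isolates the optimal support. Section 4 treats the constraint qualifications and gives the counterexamples. Section 5 derives first- and second-order optimality conditions, and Sect. 6 concludes.

## 2 Preliminaries

Let $1\le s<n$ and let $K\subseteq\mathbb R^m$ be a closed convex cone with polar $K^\circ$. We consider
$$\min f(x)\quad\text{s.t.}\quad G(x)\in K,\quad \|x\|_0\le s,\quad \|x\|_\infty\le1. \tag{1}$$
Other bounds on the variables reduce to this one by scaling. Write $\mathbb B$ for the Euclidean unit ball, $e_i$ for the unit vectors, and
$$\mathbb R^n_J=\operatorname{span}\{e_i:i\in J\},\qquad X_J=\mathbb R^n_J\cap[-1,1]^n,\qquad X=\bigcup_{|J|=s}X_J .$$

**Assumption 2.1** There is $L\ge n+m$ with the following properties.

(a) On $[-1,1]^n$, the maps $f,G,\nabla f,DG$ are bounded in norm by $L$, and $\nabla f,DG$ are $L$-Lipschitz.

(b) There is $w$ with $1\le\|w\|\le L$ and $w+\mathbb B\subseteq K$.

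Products of orthants, second-order cones and semidefinite cones satisfy (b) automatically. For $1/L\le\sigma\le1$, the perturbed problem is
$$\min\ \tilde f(x):=f(x)+\langle c,x\rangle\quad\text{s.t.}\quad \tilde G(x):=G(x)+Ax+b\in K,\quad x\in X. \tag{2}$$
In the *affine* perturbation, all entries of $c,A,b$ are independent $N(0,\sigma^2)$ variables. The *canonical* perturbation is the same with $A=0$. Put $\mathcal L(x,\lambda)=\tilde f(x)+\langle\lambda,\tilde G(x)\rangle$.

Fix $p\in\,]0,1[$. A deterministic number is *polynomial* if it lies in $[1,(L/p)^C]$ for an absolute constant $C$. The symbol $\mathrm{poly}$ denotes such a number and may change from line to line. In proofs it suffices to obtain failure probability $O(np)$, since $p$ can then be rescaled.

**Definition 2.1** Let $x^*$ be feasible for (2), with support $\Gamma$.

(i) The *restricted Robinson radius* is
$$\rho(x^*)=\sup\{r\ge0:\ r\mathbb B\subseteq \tilde G(x^*)+D\tilde G(x^*)(X_\Gamma-x^*)-K\}.$$

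(ii) For $\varepsilon\ge0$, the convex set of *$\varepsilon$-multipliers* is
$$\Lambda_\varepsilon=\{\lambda\in K^\circ:\ \langle\lambda,\tilde G(x^*)\rangle+\langle\nabla_x\mathcal L(x^*,\lambda),x-x^*\rangle\ge-\varepsilon\ \ \forall x\in X_\Gamma\}.$$

(iii) The *tangent RSRCQ* holds at $(x^*,\lambda^*)$ with modulus $M$ if for each $y\in\mathbb R^m$ there is $d\in\mathbb R^n_\Gamma$ with
$$\|d\|\le M\|y\|,\qquad D\tilde G(x^*)d+y\in T_K(\tilde G(x^*))\cap(\lambda^*)^\perp .$$

The inequality $\rho(x^*)>0$ implies the RRCQ of [1], and is equivalent to it when $\|x^*\|_\infty<1$. Condition (iii) quantifies the strict qualification used in [4,15]. For polyhedral $K$ it agrees with the RSRCQ of [1]. In general the latter is stronger: for a second-order cone and $\lambda^*\ne0$, it forces $s\ge m-1$.

We need two standard estimates. The first is the weak-type maximal inequality [16, Theorem 7.4], applied to the measure $dg$.

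**Lemma 2.1** *Let $g:\mathbb R\to[-W,W]$ be monotone, and let $\xi$ have density at most $\phi$. With probability at least $1-12\phi W/M$, we have $|g(\xi+t)-g(\xi)|\le M|t|$ for all $t$.*

The second quantifies the familiar genericity of quadratic growth under tilts; compare [7].

**Lemma 2.2** *Let $F$ be continuous on a nonempty compact set $Y\subseteq[-1,1]^n$, and let $c$ be as in (2). With probability at least $1-p$, the function $F_c=F+\langle c,\cdot\rangle$ has a minimizer $y$ on $Y$ with*
$$F_c(x)\ge F_c(y)+\frac{p}{24Ln^2}\|x-y\|^2\qquad\forall x\in Y.$$

*Proof* The function $V(c)=\min_YF_c$ is concave, and any minimizer $y$ is a supergradient. Its right partial derivatives are monotone along coordinate lines and lie in $[-1,1]$. Put $M=12Ln/p$. By Lemma 2.1, with probability at least $1-p$, for all $i$, $t$ and $x\in Y$,
$$F_c(x)+tx_i\ge V(c+te_i)\ge V(c)+ty_i-Mt^2/2 .$$
Take $t=(y_i-x_i)/M$ and average over $i$. □

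## 3 Isolation of the Optimal Support

We first exclude small entries. Translating $x_i$ can be compensated to first order by shifting $b$, whereas tilting $c_i$ makes one direction of translation profitable. Hence $x_i$ cannot stay near zero along a suitable line of data.

**Proposition 3.1** *Let Assumption 2.1(a) hold, let $\varrho$ be polynomial, and let $z=(c,b)$ be a canonical perturbation. Put*
$$F_z(x)=f(x)+\langle c,x\rangle+\varrho\operatorname{dist}(G(x)+b,K),\qquad X^i=\bigcup_{|J|=s,\ i\in J}X_J .$$
*There is $\eta=1/\mathrm{poly}$ such that, for each $i$, the probability that some minimizer of $F_z$ on $X^i$ has $|x_i|\le\eta$ is at most $p$.*

*Proof* Let $\tau$ be a small inverse polynomial, chosen last; the factors $\mathrm{poly}$ below do not depend on it. Put $\eta=\tau^2$, and let $E$ be the set of $z$ that admit such a minimizer. Let $y$ be the almost surely unique minimizer of $F_z$ on $Y=\{x\in X^i:x_i=0\}$, and put $u=DG(y)e_i$.

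Independently draw $\theta$ uniformly from $[0,p/L]$ and $\xi\sim N(0,\tau^2I)$, and set
$$z_\theta=(c+\theta e_i,\ b+\xi+\tau\theta u).$$
Shifting $N(0,\sigma^2I)$ by a vector $v$ changes it by at most $\|v\|/\sigma$ in total variation. Apply this first to $\xi$, given $(z,\theta)$, and then to $z$, given $(\theta,\xi)$. The laws of $z_\theta$ and $z$ thus differ by at most $2p+\tau L^2\le3p$. It remains to bound the probability that $z_\theta\in E$.

Outside an event of probability $3p$, we have $\|c\|\le L/p$, $\|\xi\|\le\tau L/p$, and the growth in Lemma 2.2 for $F_z$ on $Y$. Fix such $(z,\xi)$. On $Y$ we have $|F_{z_\theta}-F_z|\le\mathrm{poly}\,\tau$. If $x$ witnesses $z_\theta\in E$, then $F_{z_\theta}(x)\le F_{z_\theta}(y)$, so $F_z(x-x_ie_i)\le F_z(y)+\mathrm{poly}\,\tau$. By growth,
$$\|x-y\|\le\mathrm{poly}\sqrt\tau. \tag{3}$$

Suppose $z_\theta,z_{\theta'}\in E$ with $\theta<\theta'$ and witnesses $x,x'$. Put $\Delta=\tau(\theta'-\theta)$ and $\kappa=\partial_if(y)+c_i$. The points $x'+\Delta e_i$ and $x-\Delta e_i$ lie in $X^i$. By (3) and the Lipschitz continuity of the derivatives,
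$$\begin{aligned}
F_{z_\theta}(x)&\le F_{z_\theta}(x'+\Delta e_i)\le F_{z_{\theta'}}(x')-(\theta'-\theta)x_i'+\Delta(\kappa+\theta)+\mathrm{poly}\,\Delta\sqrt\tau,\\
F_{z_{\theta'}}(x')&\le F_{z_{\theta'}}(x-\Delta e_i)\le F_{z_\theta}(x)+(\theta'-\theta)x_i-\Delta(\kappa+\theta')+\mathrm{poly}\,\Delta\sqrt\tau .
\end{aligned}$$
Adding and dividing by $\Delta$ gives
$$\theta'-\theta\le2\eta/\tau+\mathrm{poly}\sqrt\tau\le\mathrm{poly}\sqrt\tau .$$
The conditional probability of $z_\theta\in E$ is therefore at most $(L/p)\,\mathrm{poly}\sqrt\tau$. Choose $\tau$ to make this at most $p$. □

**Theorem 3.1** *Let Assumption 2.1 hold, with either perturbation. There is a polynomial $M$ such that, with probability at least $1-p$, we have $\|(c,A,b)\|\le M$, and (2) is infeasible or has a unique global minimizer $x^*$ with the following properties.*

(i) *Its support $\Gamma$ has $s$ elements, and $|x_i^*|\ge1/M$ for $i\in\Gamma$.*

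(ii) *For all $x\in X$,*
$$\tilde f(x)+M\operatorname{dist}(\tilde G(x),K)\ge\tilde f(x^*)+\|x-x^*\|^2/M. \tag{4}$$

(iii) *After any change of $(c,b)$ of norm at most $1/M$, the problem remains feasible and all its global minimizers have support $\Gamma$.*

(iv) *There is $\lambda^*\in\Lambda_0$ with $\|\lambda^*\|\le M$.*

*Proof* Markov's inequality bounds the data. Conditioning on $A$ and absorbing it into $G$ enlarges $L$ polynomially, so we may take $A=0$. Let $W$ be a polynomial bound for $|\tilde f|$ on the box. Assumption 2.1(b) gives
$$\operatorname{dist}(y,K)\le t\ \Longrightarrow\ y+tw\in K. \tag{5}$$

Let $v(t)$ be the minimum of $W+1$ and the optimal value with $b+tw$ in place of $b$. This function is nonincreasing. The coefficient of $b$ along $w$ is independent of the orthogonal component and has density at most $L^2$. By Lemma 2.1, there is a polynomial $\varrho$ such that, outside probability $p$,
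$$|v(t)-v(0)|\le\varrho|t|\qquad\forall t. \tag{6}$$

Suppose (2) is feasible. For $x\in X$ and $t=\operatorname{dist}(\tilde G(x),K)$, relations (5) and (6) give $\tilde f(x)\ge v(t)\ge v(0)-\varrho t$. Hence every global minimizer $x^*$ also minimizes $F_z$ on $X$. Lemma 2.2, applied given $b$, yields uniqueness and (ii).

If $x^*\in X_J$ with $|J|=s$, then $x^*$ minimizes $F_z$ on $X^i$ for each $i\in J$. Proposition 3.1, applied to all $n$ indices, yields (i).

Consider a change $(\Delta c,\Delta b)$ of norm $r<1/\varrho$. By (6), $v(-r)<W+1$. Thus some $x\in X$ has $\tilde G(x)-rw\in K$ and $\tilde f(x)\le v(0)+\varrho r$. By (5), $\tilde G(x)+\Delta b\in K$. Every minimizer $x'$ of the new problem therefore satisfies
$$\tilde f(x')\le v(0)+(\varrho+2\sqrt n)r,\qquad \operatorname{dist}(\tilde G(x'),K)\le r .$$
By (ii), $\|x'-x^*\|^2\le\mathrm{poly}\,r$. Together with (i), this proves (iii) after enlarging $M$.

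Finally, $x^*$ minimizes $F_z$ on the convex set $X_\Gamma$. Its convex linearization therefore satisfies
$$\langle\nabla\tilde f(x^*),x-x^*\rangle+\varrho\operatorname{dist}\big(\tilde G(x^*)+D\tilde G(x^*)(x-x^*),K\big)\ge0\qquad\forall x\in X_\Gamma .$$
Since $\varrho\operatorname{dist}(y,K)=\max\{\langle\lambda,y\rangle:\lambda\in K^\circ\cap\varrho\mathbb B\}$, the minimax theorem gives (iv). □

By (i) and (ii), any $x\in X$ that is $\varepsilon$-feasible and $\varepsilon$-optimal with $\varepsilon<1/(2M^4)$ has exactly the optimal support.

*Remark 3.1* Assumption 2.1(b) is used only in this proof, which also admits uniformly regular equalities. Let $K=\{0\}^k\times K_1$ and $G=(G_0,G_1)$, where $K_1$ satisfies (b). Suppose that, with probability at least $1-q$, for all $x\in X$ and $\|y\|\le1/L$ there is $x'\in X$ with
$$\tilde G_0(x')=y,\qquad \|x'-x\|\le L\|\tilde G_0(x)-y\| .$$
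Before each use of (5), replace $x$ by $x'$. This changes $\tilde f$ and $\tilde G_1$ by a polynomial multiple of the residual, which is absorbed by enlarging the penalty and the shift along $(0,w)$. The conclusions stated with probability $1-p$ then hold with probability $1-p-q$. For instance, a canonically perturbed budget equation $\sum_ix_i=\beta$ qualifies whenever its perturbed level has absolute value at most $s-1/L$.

## 4 Restricted Robinson Constraint Qualification

Call $G$ *$K$-concave* if $\langle\lambda,G(\cdot)\rangle$ is convex on the box for all $\lambda\in K^\circ$. Affine maps are $K$-concave.

**Theorem 4.1** *Let Assumption 2.1 hold, with either perturbation, and let $G$ be $K$-concave. There is a polynomial $M$ such that, with probability at least $1-p$, problem (2) is infeasible or its global minimizer satisfies the following.*

(i) *$\rho(x^*)\ge1/M$.*

(ii) *If $f$ is also convex, then $\Lambda_0=\{\lambda^*\}$ and the tangent RSRCQ holds at $(x^*,\lambda^*)$ with modulus $M$.*

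*Proof* (i) By Theorem 3.1(iii), for each $\|y\|\le1/M$ some $x\in X_\Gamma$ has $\tilde G(x)-y\in K$. Concavity gives
$$\tilde G(x^*)+D\tilde G(x^*)(x-x^*)-\tilde G(x)\in K .$$
Add the two inclusions.

(ii) Fix $A$ and feasible data $z=(c,b)$ satisfying Theorem 3.1 with $M\ge L/p$. Put $r=1/(2M)$. For $z'\in z+r\mathbb B$, problem (2) has the same minimizers as the convex program on $X_\Gamma$. The value of that program is convex in the right-hand side and polynomially bounded within distance $r$. Its multipliers therefore exist and are polynomially bounded. They form the set $\Lambda_0$ for $z'$.

Let $T(z')$ consist of the pairs $(-x,\lambda)$ for which $(x,\lambda)$ is a saddle point of the Lagrangian on $X_\Gamma\times K^\circ$. Adding the saddle inequalities for two data points shows that $T$ is monotone. Its values are nonempty and bounded by a polynomial $R$.

By Mignot's theorem [17], a maximal monotone map is single-valued and differentiable almost everywhere in the interior of its domain. We apply this to an extension of $T$, and bound $DT$ by an area argument as in [18]. For $\vartheta=r/(LR)$, monotonicity gives
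$$\|(I+\vartheta DT)u\|^2\ge\|u\|^2+\vartheta^2\|DT\,u\|^2 .$$
All singular values of $I+\vartheta DT$ are thus at least one, and $|\det(I+\vartheta DT)|\ge\vartheta\|DT\|$. The map $I+\vartheta T$ is injective and sends $z+r\mathbb B$ into $z+(r+\vartheta R)\mathbb B$. By the area formula, the average of $\vartheta\|DT\|$ over the ball is at most $(1+1/L)^{n+m}<3$. Hence $\|DT\|\le3/(\vartheta p)$ on a fraction $1-p$ of the ball.

Take such a point $z'$. Let $\tilde G$ now refer to it, and write $T(z')=\{(-x^*,\lambda^*)\}$. Shifting the right-hand side by $ty$, with $t\downarrow0$, gives saddle points
$$x_t=x^*+td+o(t),\qquad\lambda_t\to\lambda^*,$$
where $d\in\mathbb R^n_\Gamma$ and $\|d\|\le\|DT(z')\|\,\|y\|$. The points $k_t=\tilde G(x_t)+ty$ lie in $K$, and
$$\langle\lambda^*,k_t-k_0\rangle\le0\le\langle\lambda_t,k_t-k_0\rangle .$$
Dividing by $t$ and passing to the limit shows that $D\tilde G(x^*)d+y\in T_K(k_0)\cap(\lambda^*)^\perp$.

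Now let $z$ be random and let $z'$ be uniform in $z+r\mathbb B$. With probability at least $\mathbb P(z\text{ is feasible})-2p$, the data $z'$ are feasible and satisfy (ii). The laws of $(A,z')$ and $(A,z)$ differ by at most $r/\sigma\le p$ in total variation. This proves (ii). □

Without concavity, the linearized system need not inherit the regularity in Theorem 3.1(iii). We argue instead that two distinct approximate multipliers would make $x^*$ nearly stationary for two independently tilted functions. The next lemma shows that the information carried by $x^*$ must then halve from one scale to the next. Its proof uses Minty's change of variables [19] and a decomposition of entropy by scales, in the spirit of [20].

We write $h$ for differential entropy and $I$ for mutual information. We use the chain rule, data processing, Gibbs' inequality and the maximality of Gaussian entropy for a given variance [21].

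**Lemma 4.1** *Let $P\ge n$ be an integer and $0<\varepsilon<1$. Let $v=(v_+,v_-)\in\mathbb R^{2n}$, $t\in\mathbb R$ and $x\in X$ be bounded random variables. Let $[v]_\delta$ denote the cell of the grid $\delta\mathbb Z^{2n}$ containing $v$. Assume the following for all $0<\delta\le1/P$.*

(H1) *$h(v\mid[v]_\delta)\ge2n\log\delta-\log P$ and $h(t\mid v)\ge-\log P$.*

(H2) *Any two outcomes satisfy $\langle v_\pm-v'_\pm,x-x'\rangle\le P\|x-x'\|^2+2\varepsilon$, for both signs.*

(H3) *There is a random variable $T_\delta$ with at most $P\delta^{-2}$ values such that outcomes with the same $([v]_\delta,T_\delta)$ satisfy $\|x-x'\|\le P\delta$.*

(H4) *$|t-\varphi(v,x)|\le P\varepsilon$, where each $\varphi(v,\cdot)$ is $P$-Lipschitz on the box.*

*Then $\varepsilon\ge P^{-C\log(2s)}$ for an absolute constant $C$.*

*Proof* Put
$$\beta=\sqrt\varepsilon,\quad k=\lceil\log_2(2s)\rceil,\quad \delta_j=P^{-5j-1},\quad r_j=P\delta_{j+1},\quad Q_j=[v]_{\delta_j}.$$
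The grids are nested. We may assume $\beta\le r_k$, since otherwise the claim holds.

Let $\xi,\xi'$ be standard Gaussian vectors in $\mathbb R^n$, independent of each other and of the given variables. For a variable $Z$ determined by the outcome, define
$$\mathcal I_r(Z)=I(x;x+r\xi\mid Z)=h(x+r\xi\mid Z)-h(r\xi)\ge0 .$$
Then
$$\mathcal I_r(Z)-\mathcal I_r(Z,Z')=I(Z';x+r\xi\mid Z). \tag{7}$$
This difference is nonnegative and nonincreasing in $r$. It is at most $\log N$ if $Z'$ takes $N$ values. Put $R_j=\mathcal I_\beta(Q_j)$ and $U=x+\beta\xi$.

Each of $h(v_\pm\mid Q_j)$ is at most $n\log\delta_j$. Hence (H1) implies
$$h(v_\pm\mid Q_j)\ge n\log\delta_j-\log P,\qquad I(v_+;v_-\mid Q_j)\le\log P. \tag{8}$$

*Step 1.* We claim that, for $j<k$ and either sign,
$$\mathcal I_\beta(Q_j,v_\pm)\le\mathcal I_{r_j}(Q_j)+\log P+5. \tag{9}$$
Put $u=v_\pm/(2P)$, $y=x-u$ and $Y=y+\beta\xi$. Expanding the square and using (H2), any two outcomes satisfy
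$$\|u-u'\|^2\le\|y-y'\|^2+2\varepsilon .$$
Apply this to two conditionally independent copies given $Y$. We obtain
$$\mathbb E\|u-\mathbb E[u\mid Y]\|^2\le\mathbb E\|y-\mathbb E[y\mid Y]\|^2+\varepsilon\le(n+1)\beta^2 .$$
Thus $h(u\mid Y,Q_j)\le h(\beta\xi)+\frac12$. Computing $I(u;Y\mid Q_j)$ in both orders now gives
$$\mathcal I_\beta(Q_j,v_\pm)=h(Y\mid Q_j,u)-h(\beta\xi)\le h(Y\mid Q_j)-h(u\mid Q_j)+\tfrac12. \tag{10}$$
With $Y'=x+r_j\xi'$, data processing yields
$$h(Y\mid Q_j)=I(Y;Y'\mid Q_j)+h(Y\mid Y',Q_j)\le\mathcal I_{r_j}(Q_j)+h(Y-Y'\mid Q_j). \tag{11}$$

Given $Q_j$, each coordinate of $Y-Y'=-u+\beta\xi-r_j\xi'$ has expected distance at most $2r_j$ from a known interval $D$ of length $\ell=\delta_j/(2P)$. Apply Gibbs' inequality with the density
$$\frac{\exp(-n\operatorname{dist}(\cdot,D)/\ell)}{\ell(1+2/n)} .$$
Since $r_j\le\ell/n^2$, the coordinate has entropy at most $\log\ell+4/n$. Hence $h(Y-Y'\mid Q_j)\le n\log\ell+4$. By (8), $h(u\mid Q_j)\ge n\log\ell-\log P$. Inserting these bounds into (10) and (11) proves (9).

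*Step 2.* By (7), (8) and the chain rule,
$$\begin{aligned}
R_j&=\mathcal I_\beta(Q_j,v_+)+I(v_+;U\mid Q_j)\\
&\le\mathcal I_\beta(Q_j,v_+)+\log P+I(v_+;U\mid Q_j,v_-)\\
&\le\mathcal I_\beta(Q_j,v_+)+\log P+\mathcal I_\beta(Q_j,v_-).
\end{aligned}$$
Thus (9) gives $R_j\le2\mathcal I_{r_j}(Q_j)+O(\log P)$. Since $\beta\le r_j$, the monotonicity in (7) gives
$$\mathcal I_{r_j}(Q_j)\le R_j-R_{j+1}+\mathcal I_{r_j}(Q_{j+1}).$$
Given $Q_{j+1}$ and $T_{\delta_{j+1}}$, the vector $x$ lies in a set of diameter at most $r_j$. Therefore
$$\mathcal I_{r_j}(Q_{j+1})\le\log(P\delta_{j+1}^{-2})+\tfrac n2\log(1+1/n).$$
Combining these inequalities, we find
$$R_{j+1}\le\tfrac12R_j+O((j+1)\log P). \tag{12}$$

*Step 3.* Conditioning on an $s$-set containing the support of $x$ shows that $R_0\le s\log n+\frac s2\log(1+1/\varepsilon)$. Since $2^k\ge2s$, iteration of (12) gives
$$R_k\le\tfrac14\log(1/\varepsilon)+O(k\log P).$$
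On the other hand, let $\Pi$ be the projection onto the box. By (H4), $\varphi(v,\Pi U)$ estimates $t$ with root mean square error at most $P\varepsilon+P\beta\sqrt n$. Using (H1),
$$R_k\ge\mathcal I_\beta(v)\ge h(t\mid v)-h(t\mid v,U)\ge\tfrac12\log(1/\varepsilon)-O(\log P).$$
Comparing the two bounds gives $\log(1/\varepsilon)=O(k\log P)$. □

**Theorem 4.2** *Let Assumption 2.1 hold and let the perturbation be affine. No convexity is assumed. There is an absolute constant $C$ such that, for $\varepsilon=(p/L)^{C\log(2s)}$, with probability at least $1-p$, problem (2) is infeasible or its global minimizer satisfies*
$$\rho(x^*)\ge\varepsilon,\qquad \Lambda_0\ne\emptyset,\qquad\operatorname{diam}\Lambda_\varepsilon\le p .$$

*Proof* Let $M$ and $\lambda^*$ be as in Theorem 3.1. Suppose $\rho(x^*)<\varepsilon$. Supporting the closed convex set in Definition 2.1(i) at a nearest boundary point gives a unit vector $\nu\in K^\circ$ with
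$$\langle\nu,\tilde G(x^*)+D\tilde G(x^*)(x-x^*)\rangle\ge-\varepsilon\qquad\forall x\in X_\Gamma .$$
Then $\lambda^*+\nu\in\Lambda_\varepsilon$, so $\operatorname{diam}\Lambda_\varepsilon\ge1$. It thus suffices to bound the diameter.

Suppose that, with probability greater than $p$, problem (2) is feasible, the conclusions of Theorem 3.1 hold, and $\operatorname{diam}\Lambda_\varepsilon>p$. We verify the hypotheses of Lemma 4.1 with a polynomial $P$ independent of $\varepsilon$. For large $C$, this is a contradiction.

On this event, $\Lambda_\varepsilon$ contains a segment of length $p/2$ starting at $\lambda^*$. Put $\eta=p/(4L)$. For some index $l$, the segment contains points $\lambda^\pm$ whose $l$th coordinates are $\theta_-\in\eta\mathbb Z$ and $\theta_+=\theta_-+\eta$. They satisfy $\|\lambda^\pm\|\le M+1$, so there are polynomially many choices of $(l,\theta_-)$.

Fix a choice that occurs with probability at least $1/\mathrm{poly}$. Let $a$ be the $l$th row of $A$ and let $t=b_l$. By Fubini's theorem, we can fix all data except $(c,a,t)$ so that the resulting event $E$ still has probability at least $1/\mathrm{poly}$. Condition on $E$, and set
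$$v_\pm=c+\theta_\pm a,\qquad x=x^* .$$
The linear map $(c,a)\mapsto v$ and its inverse have polynomial norms.

*(H1).* Before conditioning on $E$, the vector $v$ is Gaussian and independent of $t$, whose density is at most $L$. For a large polynomial $P$, the log-density of $v$ varies by at most one on each cell that meets $E$. Its conditional density on such a cell is therefore at most $3\delta^{-2n}$. Conditioning on $E$ has relative entropy $\log(1/\mathbb P(E))$. By the chain rule for relative entropy,
$$h(v\mid[v]_\delta)\ge2n\log\delta-\log\frac3{\mathbb P(E)},\qquad h(t\mid v)\ge-\log\frac L{\mathbb P(E)} .$$

*(H2).* Define
$$\Psi_\pm(y)=\max\{\mathcal L(y,\lambda):\lambda\in K^\circ,\ \|\lambda\|\le M+1,\ \lambda_l=\theta_\pm\}.$$
Then $\Psi_\pm(y)=\psi_\pm(y)+\langle v_\pm,y\rangle+\theta_\pm t$, where $\psi_\pm$ do not depend on $(c,a,t)$ and have polynomial Lipschitz constants. Feasibility of $x$, the inclusion $\lambda^\pm\in\Lambda_\varepsilon$ and Taylor's formula give
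$$\Psi_\pm(x)\le\tilde f(x),\qquad \Psi_\pm(y)\ge\tilde f(x)-\varepsilon-\mathrm{poly}\,\|y-x\|^2\quad\forall y\in X_\Gamma. \tag{13}$$
For two outcomes with the same support, apply (13) to each with $y$ equal to the other minimizer. Adding the results gives (H2). If the supports differ, then $\|x-x'\|\ge1/M$, and (H2) follows from the bound on $v_\pm$.

*(H3).* In each cell choose a reference value $\bar a$ of $a$. Within the cell, $a$ and $c$ vary by at most $\mathrm{poly}\,\delta$. Put
$$\zeta=t+\langle a-\bar a,x\rangle,\qquad T_\delta=\lfloor\zeta/\delta^2\rfloor .$$
The variable $T_\delta$ takes at most $\mathrm{poly}\,\delta^{-2}$ values. Take two outcomes with the same cell and the same $T_\delta$, and put $d=\|x-x'\|$. Their constraint maps satisfy
$$\tilde G(x')-\tilde G'(x')=\big(\zeta-\zeta'+\langle a-\bar a,x'-x\rangle\big)e_l .$$
Hence $\operatorname{dist}(\tilde G(x'),K)\le\delta^2+\mathrm{poly}\,\delta d$, and the same holds with the outcomes exchanged. Adding the two instances of (4) gives
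$$2d^2/M\le\langle c-c',x'-x\rangle+2M(\delta^2+\mathrm{poly}\,\delta d).$$
Thus $d\le\mathrm{poly}\,\delta$.

*(H4).* By (13), $|\Psi_+(x)-\Psi_-(x)|\le\varepsilon$. Therefore $|t-\varphi(v,x)|\le\varepsilon/\eta$ for
$$\varphi(v,x)=\big(\psi_-(x)-\psi_+(x)+\langle v_--v_+,x\rangle\big)/\eta .$$
This function has a polynomial Lipschitz constant in $x$. □

The following examples use canonical perturbations and data for which Assumption 2.1(a) holds with $L$ polynomial in $s$. The first shows that the bounds cannot cover all local minimizers.

*Example 4.1* Let $n=2s$, $K=\mathbb R_+$ and $f=0$. Put $\alpha_i=1+2^{-i}$ for $i\le s$ and $\alpha_i=1$ otherwise, and let
$$G(x)=\tfrac s4+\tfrac18-\sum_i\alpha_i(x_i-\tfrac12)^2 .$$
This map is concave. The maxima of $\tilde G$ on the sets $X_J$ take all values $\frac18+b-k2^{-s-2}$ with $0\le k<2^s$. If $|b|<\frac18$, one of them lies in $]0,2^{-s-2}]$. The feasible part of that $X_J$ lies within $2^{-s/2-1}$ of $\frac12\sum_{i\in J}e_i$. It therefore contains a local minimizer $\bar x$ of (2) with support $J$, and $\rho(\bar x)\le4\sqrt s\,2^{-s/2}$.

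The second, reminiscent of Whitney's example [22], shows that Theorem 4.2 needs the perturbation of the Jacobian.

*Example 4.2* Let $n=s+1$, $K=\mathbb R_+$, $\sigma=1/s$ and $\tau_j=2^{-j/2}/10$. Let $\chi:\mathbb R\to[0,1]$ be smooth and 2-periodic, equal to $0$ on $[-\frac14,\frac14]$ and to $1$ on $[\frac34,\frac54]$. Put
$$H(x)=\sum_{j\le s}2^{-j}\chi(x_j/\tau_j),\qquad G=\tfrac12-H,$$
$$f(x)=x_n^2+\sum_{j\le s}\Big[(x_j-\tfrac12)^2+4s^22^{-j}\sin^2(\pi x_j/\tau_j)\Big]-s^2H(x).$$
With probability tending to one, $\|c\|_\infty\le\frac1{10}$, the number $t=\frac12+b$ lies in $]0,1[$, and $\operatorname{dist}(2^jt,\mathbb Z)\ge s^{-2}$ for $1\le j\le s$. Let $\beta_j$ be the binary digits of $t$, and put $t_j=\sum_{i\le j}2^{-i}\beta_i$.

A global minimizer $x$ has $x_n=0$. Otherwise some $x_j$ vanishes. Setting $x_n=0$ and moving $x_j$ to the even multiple of $\tau_j$ nearest to $(1-c_j)/2$ would then preserve $H$ and lower the cost.

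Suppose inductively that $\chi(x_i/\tau_i)=\beta_i$ for $i<j$. For $j\le i\le s$, replace $x_i$ by the multiple of $\tau_i$ of parity $\beta_i$ nearest to $(1-c_i)/2$. The new point is feasible, with $H=t_s$. Optimality of $x$ gives
$$4s^22^{-j}\sin^2(\pi x_j/\tau_j)+s^2(t_s-H(x))\le2^{-j}/50. \tag{14}$$
Since $H(x)\le t<t_s+2^{-s}$, the squared sine is below $\frac12$. Thus $\chi$ is locally constant at $x_j/\tau_j$, with value $0$ or $1$. The value $1$ with $\beta_j=0$ violates feasibility. The value $0$ with $\beta_j=1$ gives $t_s-H(x)\ge t-t_j\ge2^{-j}s^{-2}$, contradicting (14).

The induction shows that $\nabla G(x)=0$ and $H(x)=t_s$. Hence $\rho(x)<2^{-s}$.

The third shows that arbitrary equalities cannot be admitted, even for linear data.

*Example 4.3* Let $s=k+1$, $q=3/4$ and $\sigma=k^{-2}$. Over $x=(u,y,z)\in\mathbb R^{1+k+k}$, minimize $-u$ subject to
$$y_j+z_j=\alpha_j\quad(1\le j\le k),\qquad \sum_jq^jz_j+2q^ku=\alpha_0,$$
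where $\alpha_j=\frac12-b_j$. With probability tending to one, all $\alpha_j$ lie in $[0.45,0.55]$ and $\|c\|_1<\frac14$.

The weights $\omega_j=q^j\alpha_j$ satisfy $\omega_j\le2\omega_{j+1}$. By induction, consecutive subset sums differ by at most $\omega_k<q^k$. For large $k$, there is thus a feasible point with $u\ge\frac12$. Every global minimizer consequently uses $u$ and exactly one variable from each pair $(y_j,z_j)$. On this support, subtracting multiples of the first $k$ rows from the last leaves only $2q^ku$. Hence $\rho(x^*)\le4q^k$.

## 5 First- and Second-Order Optimality Conditions

The necessary and the sufficient second-order conditions of [1] use different multiplier sets. These are the Clarke set $\Lambda^C(x^*)$ and the Fréchet set $\Lambda^B(x^*)$, defined by the corresponding normal cones to $S=\{x:\|x\|_0\le s\}$. At a perturbed global minimizer the distinction disappears, and both orders of optimality hold with polynomial margins. To match the model of [1], we take the box to be inactive.

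**Theorem 5.1** (First-order optimality) *Let Assumption 2.1 hold, with either perturbation. There is a polynomial $M$ such that, with probability at least $1-p$, the following holds whenever (2) has a global minimizer with $\|x^*\|_\infty<1$. The sets $\Lambda^B(x^*)$, $\Lambda^C(x^*)$ and $\Lambda_0$ coincide, and they contain some $\lambda^*$ with $\|\lambda^*\|\le M$. For $0<\tau\le1/M$, the point $x^*$ is the unique projection of $x^*-\tau\nabla_x\mathcal L(x^*,\lambda^*)$ onto $S$. Under the affine perturbation, $\lambda^*$ is unique.*

*Proof* By Theorem 3.1(i), $S$ coincides with $\mathbb R^n_\Gamma$ near $x^*$. All three sets then consist of the $\lambda\in N_K(\tilde G(x^*))$ with $(\nabla_x\mathcal L(x^*,\lambda))_\Gamma=0$. Theorem 3.1(iv) supplies $\lambda^*$, and $\|\nabla_x\mathcal L(x^*,\lambda^*)\|\le\mathrm{poly}$. After enlarging $M$, we have
$$\tau\|\nabla_x\mathcal L(x^*,\lambda^*)\|_\infty<\min_{i\in\Gamma}|x_i^*| ,$$
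which gives the projection property. Uniqueness follows from Theorem 4.2 by letting its parameter $p$ tend to zero. □

The projection property is the strong $\tau$-Lagrangian stationarity of [3,4], here with an inverse polynomial step size.

**Theorem 5.2** (Second-order optimality) *Let Assumption 2.1 hold, and let $f$ and $G$ be twice continuously differentiable. Suppose that $G$ is $K$-concave or that the perturbation is affine. There is a polynomial $M$ such that, with probability at least $1-p$, the following holds whenever (2) has a global minimizer with $\|x^*\|_\infty<1$. Let $d\in T_S(x^*)$ satisfy $D\tilde G(x^*)d\in T_K(\tilde G(x^*))$ and $\langle\nabla\tilde f(x^*),d\rangle=0$. Then, for every convex subset $\mathcal T$ of the outer second-order tangent set $T_K^2(\tilde G(x^*),D\tilde G(x^*)d)$,*
$$\sup_{\lambda\in\Lambda^B(x^*)}\Big\{\langle d,\nabla^2_{xx}\mathcal L(x^*,\lambda)d\rangle-\sup_{y\in\mathcal T}\langle\lambda,y\rangle\Big\}\ge\frac2M\|d\|^2. \tag{15}$$

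*Proof* By (4), $x^*$ is a local minimizer of $\tilde f(x)-\|x-x^*\|^2/M$ over $\{x\in\mathbb R^n_\Gamma:\tilde G(x)\in K\}$. Robinson's qualification holds for this program by Theorem 4.1 or 4.2. Its multiplier set is $\Lambda^B(x^*)$, and $T_S(x^*)=\mathbb R^n_\Gamma$. The second-order necessary condition [23, Theorem 3.45] states that the left side of (15), formed with this modified objective, is nonnegative. This is (15). □

If $K$ is second-order regular, as polyhedral, second-order and semidefinite cones are, one may take $\mathcal T=T_K^2$ [23]. Then (15) is the sufficient condition of [1, Theorem 5.2], with a polynomial margin.

## 6 Conclusions

For data with Lipschitz derivatives on a box and cones with nonempty interior, the global minimizer of a Gaussian-perturbed CCCP avoids the exponential degeneracy that other supports can have. The RRCQ has an inverse polynomial margin for concave constraints. It has an inverse quasi-polynomial margin in general once the Jacobian is perturbed.

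We do not know whether the factor $\log(2s)$ in Theorem 4.2 is necessary, or whether the RSRCQ has a comparable modulus for nonconvex data. Our results also do not cover unperturbed sign constraints, or equalities beyond those of Remark 3.1.
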